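\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Greedy}{\textsc{Greedy}}

\title{Truthful Mechanisms for Many Matroids and Set Packing\\ via Placeholder Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider weighted Matroid $k$-Parity and $k$-Set Packing when each weight is the private value of a bidder. \Greedy{} is a truthful $k$-approximation for these problems. To our knowledge, no universally truthful polynomial time mechanism had a smaller leading constant.

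Our first result makes the ordered local search of Singer and Thiery (2026) universally truthful while keeping its ratio of $\frac k2+O(\sqrt{k\log k})$ for Matroid $k$-Parity. The allocation uses only the ranking of the bids, and the bidders' bundles may be private too.

Our second result is a universally truthful $(\frac k4+o(k))$-approximation for weighted $k$-Set Packing with public bundles. This matches the hardness bound of Hajiaghayi and Mittal (2026), which applies to all polynomial time algorithms. For this problem, truthfulness therefore costs nothing in the leading constant.
\end{abstract}

\section{Introduction}

\Greedy{} is a $k$-approximation for maximizing a linear function over $k$ matroids. It is also \emph{monotone}: a selected element stays selected when its weight goes up. Hence it can be run when the weights are bids, with payments that make honest bidding a dominant strategy. For single-minded bidders who each want at most $k$ items, this is the greedy auction of Lehmann, O'Callaghan, and Shoham \cite{LOS}.

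As an approximation algorithm, \Greedy{} has been overtaken. Local search gives roughly $k/2$ for weighted $k$-Set Packing \cite{Ber} and for unweighted Matroid $k$-Parity \cite{LSV}. Following \cite{ST25,FW}, Singer and Thiery \cite{ST26} reached $k/2+O(\sqrt{k\log k})$ for weighted and monotone submodular Matroid $k$-Parity. They also obtained $0.463k+o(k)$ for weighted $k$-Set Packing, which Taziki and Zenklusen \cite{TZ} lowered to $0.423k+o(k)$. Hajiaghayi and Mittal \cite{HM} then proved that the best ratio for both weighted problems is $(1/4+o(1))k$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Hu, Ma, Wu, Zhang, and Chen \cite{Hu} obtained the same constant for $k$-Set Packing.

These algorithms are not designed to be monotone. In a local search, for instance, a higher bid may lead to a different local optimum that omits the bidder. The ordered local search of \cite{ST26}, however, is close to \Greedy. It scans the edges by decreasing weight, and all the edges it evicts weigh a vanishing fraction of its output. We ask whether it is close enough to inherit truthfulness, and more broadly \emph{how much of the improvement over \Greedy{} survives when the weights are private}.

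A randomized mechanism is \emph{universally truthful} if it is truthful for every outcome of its coins. Approximation ratios refer to expected welfare. As in \cite{ST26}, polynomial time means polynomial for fixed $k$.

\begin{theorem}\label{thm:one}
Weighted Matroid $k$-Parity admits a universally truthful polynomial time mechanism with approximation ratio $\frac k2+O(\sqrt{k\log k})$. This holds even when the bundles are private, and the allocation depends on the bids only through their ranking.
\end{theorem}

The theorem covers $k$-Matroid Intersection and the auctions of \cite{LOS}. It also beats \Greedy{} as an \emph{ordinal} algorithm, meaning one that sees only a ranking (see \cite{AS} for related models). No deterministic ordinal algorithm does so (Remark~\ref{rem:ordinal}).

For $k$-Set Packing with public bundles, which is the known single-minded setting of Mu'alem and Nisan \cite{MN}, we obtain the optimal constant.

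\begin{theorem}\label{thm:two}
Weighted $k$-Set Packing with public bundles admits a universally truthful polynomial time mechanism with approximation ratio $\frac k4+O(k/\log k)$. The same holds for maximum weight independent set in a public graph with no induced $K_{1,k+1}$.
\end{theorem}

For every $\varepsilon>0$ and all large $k$, a ratio of $k/(4+\varepsilon)$ is NP-hard under randomized reductions, even with unit weights and no incentives \cite[Theorem~1.5]{HM}.

To our knowledge, no universally truthful ratio of $(1-\Omega(1))k$ was known in either setting. The closest results concern the weaker notion of truthfulness in expectation, which assumes risk-neutral bidders who do not see the coins. Lavi and Swamy \cite{LS} obtain this notion from LP-relative approximation algorithms. The standard set packing LP gives $k-1+1/k$ in this way \cite{CL,PP}, and Parekh and Pritchard \cite{PP} point out that local search cannot be used in its place. The same route is open to the stronger set packing relaxations of \cite{HM,Hu}. The point of Theorem~\ref{thm:two} is thus that truthfulness holds for every outcome of the coins.

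\subsection{Overview of our Approach}

Both mechanisms randomly mark some bidders as \emph{placeholders}, who take part in the computation but never win. Excluding a random set of bidders is a standard way to learn prices \cite{GHW,DNS}. Here placeholders also occupy positions inside the solution being computed, and the analysis rests on their being hard to tell apart from the other bidders.

In the first mechanism placeholders are rare, and only they can be evicted. In the second, almost everyone is a placeholder. We solve an LP on all bidders and round only the small part of the solution that can win.

\subsection{Techniques}

\paragraph{Dealing with evictions.} Singer and Thiery track the set $X$ of all edges that ever enter their solution. We observe that, with suitable tie-breaking, membership in $X$ is monotone, because an edge has no influence on the run before it enters. This is a form of the loser-independence of Chekuri and Gamzu \cite{CG}. Evictions are the only obstacle, so we restrict them to placeholders.

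The $k/2$ analysis needs few optimal edges to conflict with a single edge of the solution, and an edge that cannot be evicted may have $k$ such \emph{singles}. However, the status of an edge stays hidden until it acquires singles. With a small probability it then turns out to be a placeholder, and swapping it out adds enough edges to pay for the other cases. The number of singles that triggers the swap is random, in the spirit of randomized ski rental \cite{KMMO}.

\paragraph{Weighted $k$-Set Packing.} Keep each set with probability $p=1/\mathrm{polylog}(k)$. The value of a fixed LP solution drops by a factor $p$, but so does the mass in conflict with a typical set. Rounding therefore returns as much as before.

This requires sampling \emph{after} the LP is solved, while the LP must not react to a winner's bid. We reconcile the two by a device resembling randomized response \cite{War}. Each potential winner is offered a random price, and on acceptance enters the LP with that price as its weight. Placeholders enter with their rounded bids. Conditioned on the LP's input, the potential winners contain a $p$-sample.

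The relaxation and the rounding strategy come from \cite{HM,Hu}, and we claim no novelty for the constant $4$ that rounding achieves. We prove the variant that we need in full.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} defines the first mechanism and proves it truthful, and Section~\ref{sec:apx} bounds its ratio. Section~\ref{sec:sp} treats $k$-Set Packing, using a rounding lemma proved in Appendix~\ref{app:round}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Matroid $k$-Parity.} We have a matroid on a vertex set $V$, given by an independence oracle, and a set $E$ of $n$ indexed edges. Edge $e$ has a nonempty \emph{bundle} $v(e)\subseteq V$ of size at most $k$, where $k\ge2$, and a weight $w_e\ge0$. A set of edges is \emph{feasible} if its bundles are disjoint and their union is independent. We write $\OPT$ for the largest weight of a feasible set. The free matroid gives $k$-Set Packing, and a direct sum of $k$ matroids gives $k$-Matroid Intersection.

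We use the following exchange property, which is implicit in \cite{ST25}. It is stated in \cite{FW} for disjoint bundles. The general case follows by giving each edge its own parallel copies of its vertices.

\begin{lemma}[{\cite[Lemma~2.2]{FW}}]\label{lem:exchange}
For feasible sets $A$ and $O$ there are sets $N_o\subseteq A$, $o\in O$, such that:
\begin{enumerate}
\item $A\cup\{o:N_o=\emptyset\}$ is feasible;
\item $(A-a)\cup\{o:N_o=\{a\}\}$ is feasible for every $a\in A$;
\item every $a\in A$ lies in at most $k$ of the sets $N_o$.
\end{enumerate}
\end{lemma}

\paragraph{Mechanisms.} Each edge is a bidder who reports a bid $b_e\ge0$ and maximizes value minus payment. With \emph{private bundles} it also reports a bundle of at most $k$ vertices. A winner receives its reported bundle, which is worth $w_e$ if it contains the true bundle and $0$ otherwise.

A deterministic allocation rule is \emph{monotone} if a winner still wins after raising its bid and, when bundles are private, shrinking its bundle. A monotone rule is truthful when losers pay nothing and each winner pays its \emph{critical bid}, the infimum of its winning bids for the reported bundle \cite{LOS,MN}. It therefore suffices to prove monotonicity for every outcome of the coins. When bounding welfare we take $b=w$.

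\section{Main Algorithm}\label{sec:alg}

\subsection{Defining Ordered Local Search with Placeholders}

Fix an integer $\alpha\ge1$.

\begin{definition}[Patience]
For each $e\in E$ and $s\in\{1,\dots,k\}$, toss an independent coin $(e,s)$ that shows heads with probability $1/(k+\alpha s)$. The \emph{patience} $t_e$ is the least $s$ whose coin shows heads, or $\infty$ if there is none. The edge is \emph{permanent} if $t_e=\infty$ and a \emph{placeholder} otherwise.
\end{definition}

The algorithm maintains a feasible set $A$, the set $X\supseteq A$ of edges that have ever entered $A$, and the set $P\supseteq X$ of edges scanned so far.

\begin{definition}[Move]
A \emph{move} for $(A,X,P)$ is a pair $(S,N)$ with $S\subseteq P\setminus X$ and $N\subseteq A$ such that $(A\setminus N)\cup S$ is feasible, and which is either
\begin{itemize}
\item an \emph{insertion}: $N=\emptyset$ and $|S|=1$; or
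\item a \emph{swap}: $N=\{a\}$ and $|S|=t_a$.
\end{itemize}
\end{definition}

Moves are ordered using only the indices of the edges. Insertions come first, by index. Swaps follow, by the index of $a$ and then lexicographically by $S$.

\begin{framed}
\noindent\textbf{Algorithm 1: Ordered Local Search with Placeholders}
\begin{enumerate}
\item Draw the patiences, and set $A=X=P=\emptyset$.
\item Sort the edges as $e_1,\dots,e_n$ by decreasing bid, breaking ties by index.
\item For $i=1,\dots,n$: add $e_i$ to $P$. Then, while there is a move for $(A,X,P)$, take the first one $(S,N)$ and set $A\gets(A\setminus N)\cup S$ and $X\gets X\cup S$.
\item Return $R=\{e\in X:t_e=\infty\}$.
\end{enumerate}
\end{framed}

Permanent edges are never evicted, so $R\subseteq A$ is feasible. Every move enlarges $X$, so the running time is $n^{O(k)}$. A critical bid is $0$ or another edge's bid, and is found with $O(n)$ further runs.

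\subsection{Truthfulness}

\begin{lemma}\label{lem:mono}
For every outcome of the coins, Algorithm 1 is monotone in bids and bundles.
\end{lemma}

\begin{proof}
Fix an edge $e$ and all other reports. The coins decide whether $e$ is permanent, so it is enough to show that entering $X$ is monotone.

Call the run on $E-e$ the \emph{reference run}. Its \emph{checkpoints} are the initial triple $(\emptyset,\emptyset,\emptyset)$ and the successive triples $(A,X,P)$ at which it looks for a move. Let $P_e$ be the set of edges sorted before $e$. A checkpoint is \emph{late} if it is the last one with $P=P_e$, or comes after that one.

Consider the true run before $e$ enters $X$. If the first available move does not add $e$, then it is also the first move of the reference run. If no move is available, then the reference run has none either. So once $e$ is scanned, the true run passes through the late checkpoints in order, with $P+e$ in place of $P$, until it adds $e$. Hence $e$ enters $X$ if and only if
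\begin{center}
at some late checkpoint $(A,X,P)$, the first move for $(A,X,P+e)$ exists and adds $e$.
\end{center}
The reference run does not depend on the report of $e$. Raising $b_e$ can only enlarge the set of late checkpoints. Shrinking $v(e)$ preserves every move that adds $e$, and leaves the set of other moves unchanged. Both changes therefore preserve the condition.
\end{proof}

\section{Approximation Guarantee of Algorithm 1}\label{sec:apx}

Let $E_i=\{e_1,\dots,e_i\}$, and let $A_i,X_i$ be the sets $A,X$ after iteration $i$. We compare $R$ with the optimum on each prefix $E_i$ separately.

\subsection{Cardinality Bounds}

We reveal coins only when they are needed. Each $a\in A$ has a counter $\ell_a$, equal to $0$ when $a$ enters. It records that the coins $(a,1),\dots,(a,\ell_a)$ have been revealed and show tails.

When no insertion is available, go through the edges $a\in A$ by index. While $\ell_a<k$ and some $S\subseteq P\setminus X$ of size $\ell_a+1$ makes $(A-a)\cup S$ feasible, reveal the coin $(a,\ell_a+1)$. On tails, increase $\ell_a$. On heads we have $t_a=\ell_a+1$, so perform the first swap for $a$ and start looking for the next move. Subsets of feasible sets are feasible, so this procedure finds a swap for $a$ exactly when one exists. It thus makes the same moves as Algorithm 1.

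\begin{lemma}\label{lem:count}
After iteration $i$, every feasible $O\subseteq E_i$ satisfies
\[
|O|\le|X_i|+\frac12\sum_{a\in A_i}(k+\ell_a).
\]
\end{lemma}

\begin{proof}
We count singles and doubles, as in \cite{LSV,ST26}. Apply Lemma~\ref{lem:exchange} to $A_i$ and $O'=O\setminus X_i$. No insertion is available, so every $N_o$ is nonempty. The set $T_a=\{o\in O':N_o=\{a\}\}$ has at most $k$ edges, and $(A_i-a)\cup T_a$ is feasible. The revealing procedure has stopped, so $|T_a|\le\ell_a$. Therefore
\[
2|O'|\le\sum_{o\in O'}|N_o|+\sum_{a\in A_i}|T_a|\le\sum_{a\in A_i}(k+\ell_a).\qedhere
\]
\end{proof}

\subsection{Contribution of Singles}

An individual counter may reach $k$. The next lemma shows that swaps pay for the counters in expectation.

\begin{lemma}\label{lem:singles}
After iteration $i$, we have $\E\big[\sum_{a\in A_i}(k+\ell_a)\big]\le(k+\alpha-1)\,\E|X_i|$.
\end{lemma}

\begin{proof}
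Let $\Psi=\sum_{a\in A}(k+\ell_a)-(k+\alpha-1)|X|$, which is initially $0$. Every edge that enters $A$ changes $\Psi$ by $1-\alpha\le0$. In particular, insertions do not increase $\Psi$.

Suppose that the coin $(a,s)$ is revealed, so $\ell_a=s-1$. On tails, $\Psi$ increases by $1$. On heads, $a$ leaves and $s$ edges enter, so $\Psi$ changes by
\[
-(k+s-1)+s(1-\alpha)=1-(k+\alpha s).
\]
The coin is independent of everything revealed earlier and shows heads with probability $1/(k+\alpha s)$. The conditional expected change is thus $0$. There are at most $n(k+1)$ steps, so $\E[\Psi]\le0$ after iteration $i$.
\end{proof}

\subsection{Contribution of Placeholders}

\begin{lemma}\label{lem:perm}
We have $\E|R\cap X_i|\ge(1+\alpha)^{-1/\alpha}\,\E|X_i|$.
\end{lemma}

\begin{proof}
No coin of $e$ is revealed before $e$ enters $X$, so the event $e\in X_i$ is independent of the coins of $e$. Hence $\E|R\cap X_i|=q\,\E|X_i|$, where $q=\Pr[t_e=\infty]$. By Bernoulli's inequality,
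\[
q^\alpha=\prod_{s=1}^k\Big(1-\frac1{k+\alpha s}\Big)^{\alpha}\ge\prod_{s=1}^k\frac{k+\alpha(s-1)}{k+\alpha s}=\frac1{1+\alpha}.\qedhere
\]
\end{proof}

\subsection{Putting the Bounds Together to Prove Theorem~\ref{thm:one}}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Truthfulness follows from Lemma~\ref{lem:mono}, and the allocation uses the bids only for sorting. Let $O$ be optimal and put
\[
\rho=\frac{k+\alpha+1}{2}\,(1+\alpha)^{1/\alpha}.
\]
Lemmas~\ref{lem:count}, \ref{lem:singles} and~\ref{lem:perm} give, for every $i$,
\begin{equation}\label{eq:prefix}
|O\cap E_i|\le\frac{k+\alpha+1}2\,\E|X_i|\le\rho\,\E|R\cap X_i|\le\rho\,\E|R\cap E_i|.
\end{equation}
Multiply by $w_{e_i}-w_{e_{i+1}}\ge0$, where $w_{e_{n+1}}=0$, and sum over $i$. This yields $w(O)\le\rho\,\E[w(R)]$. For $\alpha=\lceil\sqrt{k\ln k}\,\rceil$ we have $(1+\alpha)^{1/\alpha}=1+O(\sqrt{\ln k/k})$, and so $\rho=k/2+O(\sqrt{k\log k})$.
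\end{proof}

\begin{remark}\label{rem:ordinal}
An ordinal algorithm needs randomness to beat $k$. Rank an edge $a$ first, followed by $k$ disjoint edges that meet it. Omitting $a$ has unbounded ratio when the other weights are tiny. Selecting $a$ has ratio close to $k$ when the weights are nearly equal.
\end{remark}

\begin{remark}
The feasible sets $R\cap X_i$ increase with $i$ and depend only on $E_i$ and its coins. Also, \eqref{eq:prefix} holds for every feasible $O$. Algorithm 1 is therefore $\rho$-competitive for maximum cardinality when edges arrive online in an oblivious order and may be accepted late but never discarded, as in the late accept model of \cite{BFKL}.
\end{remark}

\section{An Optimal Mechanism for Set Packing via Hidden Prices}\label{sec:sp}

Write $e\sim f$ if the bundles of $e$ and $f$ intersect, which includes the case $e=f$. Let $N[e]=\{f:f\sim e\}$ and $N[T]=\bigcup_{e\in T}N[e]$. We call feasible sets \emph{packings}. We use only that a packing has at most $k$ members in each $N[e]$, so everything applies to graphs with no induced $K_{1,k+1}$. We may assume that $k$ is large, since otherwise \Greedy{} suffices.

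\begin{definition}[Neighborhood relaxation, cf.\ \cite{HM,Hu}]
Let $\cP$ be the set of $x\in\mathbb R^E_{\ge0}$ such that for every $a\in E$ there is a random packing $S\subseteq N[a]$ with $\Pr[e\in S]=x_e$ for all $e\in N[a]$.
\end{definition}

The polytope $\cP$ is down-closed and contains the indicator vector of every packing. Its points satisfy $x_e\le1$ and $x(N[e])\le k$. It is described by an LP of size $n^{O(k)}$, with a variable for each $a$ and each packing in $N[a]$.

The following guarantee does not involve $k$. This is what allows us to use it on a sparse sample.

\begin{lemma}[Rounding]\label{lem:round}
Let $D\ge256$, let $y$ be a rational vector with $Dy\in\cP$, and let the weights $\nu_e\ge0$ be squares of rationals. A deterministic polynomial time algorithm finds a packing $R$ in the support of $y$ with
\[
\nu(R)\ge\Big(4-O\Big(\frac1{\log D}\Big)\Big)\max\{F(y),0\},\qquad\text{where }F(y)=\sum_{f\in E}\nu_fy_f\big(2-y(N[f])\big).
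\]
\end{lemma}

\subsection{Main Algorithm}

Let $\varepsilon=1/\lceil\log_2k\rceil$. The \emph{grid} consists of the integer powers of $(1+\varepsilon)^2$. Let $\bar b_e$ be $b_e$ rounded down to the grid, with $\bar b_e=0$ if $b_e=0$. Let $M$ be the least integer with $(1+\varepsilon)^{2(M-1)}\ge\varepsilon^{-2}$, and set
\[
p=\varepsilon/M,\qquad D=pk.
\]
Then $1/p=O(\log^3k)$ and $\log D=\Theta(\log k)$. We write $z^+=\max\{z,0\}$.

\begin{framed}
\noindent\textbf{Algorithm 2: Rounding with Hidden Prices}
\begin{enumerate}
\item Put each edge in $Q$ independently with probability $\varepsilon$. Let $B$ be the output of \Greedy{} on $Q$, breaking ties by index. With probability $\varepsilon$, return $B$.
\item For $e\notin Q$, let $m_e$ be the largest bid in $B\cap N[e]$, or $0$ if that set is empty. If $m_e>0$, the \emph{menu} of $e$ consists of the $M$ largest grid points that are at most $m_e$. All edges without a menu get $\nu_e=0$.
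\item Treat each edge $e$ with a menu independently:
\begin{itemize}
\item With probability $1-\varepsilon$ it is a \emph{placeholder}. Set $\nu_e=\bar b_e$ if $\bar b_e$ is on its menu, and $\nu_e=0$ otherwise.
\item With probability $\varepsilon$ it is a \emph{customer}, with a price $\pi_e$ drawn uniformly from its menu. Set $\nu_e=\pi_e$ if $b_e\ge\pi_e$, and $\nu_e=0$ otherwise.
\end{itemize}
Let $C$ be the set of customers with $\nu_e>0$.
\item Maximize $\nu\cdot x$ over $x\in\cP$, by a deterministic algorithm that sees only $\nu$ and the bundles.
\item Subject to $0\le y_e\le x_e/D$ on $C$ and $y_e=0$ elsewhere, deterministically maximize
\[
\Lambda(y)=\nu\cdot y-\sum_{f\in E}\frac{\nu_fx_f}{D}\big(y(N[f])-1\big)^+.
\]
\item Return the packing $R\subseteq C$ that Lemma~\ref{lem:round} gives for $y$ and $\nu$.
\end{enumerate}
\end{framed}

Step 5 is a linear program, so the algorithm runs in polynomial time. Step 6 is valid because $Dy\le x$ implies $Dy\in\cP$.

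\subsection{Analysis of Algorithm 2}

\subsubsection{Truthfulness}

\begin{lemma}\label{lem:mono2}
For every outcome of the coins, Algorithm 2 is monotone.
\end{lemma}

\begin{proof}
The coins fix $Q$, the branch taken in step 1, each edge's role, and the position of each price on its menu. If $B$ is returned, monotonicity is that of \Greedy.

Otherwise only customers can win. The menu and price of a customer $e$ depend only on bids in $Q$, and $e$ loses if $b_e<\pi_e$. All bids $b_e\ge\pi_e$ produce the same $\nu$ and $C$, and hence the same output. So the rule is monotone, and a winner's critical bid is $\pi_e$.
\end{proof}

For the rest of the analysis, imagine that steps 2--6 are executed even when $B$ is returned. Let $O$ be an optimal packing and let $\beta=\E[w(B)]$.

\subsubsection{Contribution of edges outside their menus}

The next argument is the usual one for prices obtained by running \Greedy{} on a sample (cf.\ \cite{KP}).

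\begin{lemma}\label{lem:menu}
We have $\displaystyle\E[\nu\cdot x]\ge\frac{1-\varepsilon}{(1+\varepsilon)^2}\Big((1-\varepsilon)\OPT-\frac\beta\varepsilon-\varepsilon^2k\beta\Big)$.
\end{lemma}

\begin{proof}
The set $O\setminus Q$ has expected weight $(1-\varepsilon)\OPT$. Call $o\in O\setminus Q$ \emph{high} if $w_o>m_o$ and \emph{low} if $w_o<\varepsilon^2m_o$. Each edge of $B$ has at most $k$ neighbors in $O$, so the low edges weigh at most $\varepsilon^2k\,w(B)$.

To bound the high edges, scan all of $E$ in the greedy order, revealing membership in $Q$ as each edge is reached. Let $U$ be the set of edges that have no neighbor in the current greedy solution when they are reached. Then $B=U\cap Q$, and the event $e\in U$ is independent of the event $e\in Q$. Thus $\E[w(U)]=\beta/\varepsilon$. Every high edge lies in $U$, since a neighbor in $B$ that is scanned earlier would be at least as heavy.

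Any remaining $o\in O\setminus Q$ of positive weight has $\varepsilon^2m_o\le w_o\le m_o$. The smallest point of its menu is at most $\varepsilon^2m_o$, so $\bar b_o$ is on the menu. Given $Q$, it is a placeholder with probability $1-\varepsilon$, and then $\nu_o\ge w_o/(1+\varepsilon)^2$. The lemma follows because $\nu\cdot x\ge\nu(O)$.
\end{proof}

\subsubsection{Contribution of the customers}

This is the step where we use that the LP cannot see who the customers are.

\begin{lemma}\label{lem:hidden}
We have $\displaystyle\E[F(y)\mid Q,\nu]\ge\Big(1-\frac1{p\sqrt D}\Big)\frac{\nu\cdot x}{k}$.
\end{lemma}

\begin{proof}
Fix $Q$. The pairs $(\nu_e,\mathbf 1[e\in C])$ are independent across edges. Let $z>0$ be a possible value of $\nu_e$. Then $z$ is on the menu of $e$ and $z\le b_e$. With probability $\varepsilon/M=p$, the edge is a customer with price $z$, in which case $e\in C$ and $\nu_e=z$. Hence
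\[
\Pr[e\in C\mid\nu_e=z]=\frac{p}{\Pr[\nu_e=z]}\ge p.
\]
Now condition on $\nu$ as well, which fixes $x$. For the edges with $\nu_e>0$, the events $e\in C$ are still independent, and each has probability at least $p$. By thinning $C$ we obtain, for the analysis only, a set $Z\subseteq C$ that contains each such edge independently with probability exactly $p$.

Let $y^*_e=x_e/D$ on $Z$ and $y^*_e=0$ elsewhere. This vector is feasible in step 5, and $\E[\nu\cdot y^*]=\nu\cdot x/k$. For each $f$, the sum $y^*(N[f])$ has mean at most $pk/D=1$ and variance at most
\[
\frac p{D^2}\sum_{e\in N[f]}x_e^2\le\frac{pk}{D^2}=\frac1D.
\]
So $\E[(y^*(N[f])-1)^+]\le D^{-1/2}$, and therefore
\[
\E[\Lambda(y^*)]\ge\frac{\nu\cdot x}k-\frac{\nu\cdot x}{D^{3/2}}=\Big(1-\frac1{p\sqrt D}\Big)\frac{\nu\cdot x}k.
\]
Finally, $0\le y_f\le x_f/D$ gives
\[
F(y)=\nu\cdot y-\sum_f\nu_fy_f\big(y(N[f])-1\big)\ge\Lambda(y)\ge\Lambda(y^*).\qedhere
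\]
\end{proof}

\subsubsection{Putting the pieces together}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Truthfulness follows from Lemma~\ref{lem:mono2}. Since $\nu\le w$, the expected welfare is at least $\varepsilon\beta+(1-\varepsilon)\E[\nu(R)]$.

If $\beta\ge4\OPT/(\varepsilon k)$, then the first term is already at least $4\OPT/k$. Otherwise both $\beta/\varepsilon$ and $\varepsilon^2k\beta$ are $O(\varepsilon)\OPT$, and Lemma~\ref{lem:menu} gives $\E[\nu\cdot x]\ge(1-O(\varepsilon))\OPT$. Both $1/(p\sqrt D)$ and $1/\log D$ are $O(\varepsilon)$. Lemmas~\ref{lem:round} and~\ref{lem:hidden} thus give $\E[\nu(R)]\ge(4-O(\varepsilon))\OPT/k$. In either case the ratio is at most $k/4+O(k/\log k)$.
\end{proof}

\section{Conclusion and Open Questions}

For linear objectives, ordered local search can be made universally truthful and ordinal while keeping its asymptotic guarantee. For $k$-Set Packing with public bundles, universally truthful mechanisms attain the same optimal constant $1/4$ as unrestricted algorithms.

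We do not reach $1/4$ for general matroids, for private bundles, or for ordinal algorithms. In each case the best constant lies between $1/4$ and $1/2$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For matroids, a natural next step is to check whether the algorithms of \cite{HM} tolerate the subsampling of Lemma~\ref{lem:hidden}. Finally, both mechanisms rely on their coins. Can a deterministic truthful mechanism achieve the same constants?

\begin{thebibliography}{99}\small
\bibitem{AS} E.~Anshelevich and S.~Sekar. Blind, greedy, and random: ordinal approximation algorithms for matching and clustering. arXiv:1512.05504.
\bibitem{Ber} P.~Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. SWAT 2000.
\bibitem{BFKL} J.~Boyar, L.~Favrholdt, M.~Kotrb\v{c}\'ik, and K.~Larsen. Relaxing the irrevocability requirement for online graph algorithms. WADS 2017.
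\bibitem{CL} Y.~H.~Chan and L.~C.~Lau. On linear and semidefinite programming relaxations for hypergraph matching. \emph{Math. Program.}, 2012.
\bibitem{CG} C.~Chekuri and I.~Gamzu. Truthful mechanisms via greedy iterative packing. arXiv:0906.2466.
\bibitem{DNS} S.~Dobzinski, N.~Nisan, and M.~Schapira. Truthful randomized mechanisms for combinatorial auctions. STOC 2006.
\bibitem{FW} M.~Feldman and J.~Ward. Submodular maximization over a matroid $k$-intersection: multiplicative improvement over greedy. arXiv:2602.08473.
\bibitem{GHPR} L.~Gibbons, D.~Hearn, P.~Pardalos, and M.~Ramana. Continuous characterizations of the maximum clique problem. \emph{Math. Oper. Res.}, 1997.
\bibitem{GHW} A.~Goldberg, J.~Hartline, and A.~Wright. Competitive auctions and digital goods. SODA 2001.
\bibitem{HM} M.~Hajiaghayi and D.~Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662.
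\bibitem{Hu} M.~Hu, J.~Ma, J.~Wu, A.~Zhang, and Y.~Chen. Almost tight bound for weighted $k$-set packing. arXiv:2612.06893.
\bibitem{KMMO} A.~Karlin, M.~Manasse, L.~McGeoch, and S.~Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica}, 1994.
\bibitem{KP} N.~Korula and M.~P\'al. Algorithms for secretary problems on graphs and hypergraphs. arXiv:0807.1139.
\bibitem{LS} R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{J. ACM}, 2011.
\bibitem{LSV} J.~Lee, M.~Sviridenko, and J.~Vondr\'ak. Matroid matching: the power of local search. STOC 2010.
\bibitem{LOS} D.~Lehmann, L.~O'Callaghan, and Y.~Shoham. Truth revelation in approximately efficient combinatorial auctions. \emph{J. ACM}, 2002.
\bibitem{MS} T.~Motzkin and E.~Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 1965.
\bibitem{MN} A.~Mu'alem and N.~Nisan. Truthful approximation mechanisms for restricted combinatorial auctions. AAAI 2002.
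\bibitem{PP} O.~Parekh and D.~Pritchard. Generalized hypergraph matching via iterated packing and local ratio. arXiv:1604.00322.
\bibitem{ST25} N.~Singer and T.~Thiery. Better approximation for weighted $k$-matroid intersection. arXiv:2411.19366.
\bibitem{ST26} N.~Singer and T.~Thiery. Submodular maximization over many matroids via ordered local search. arXiv:2607.00843.
\bibitem{TZ} M.~Taziki and R.~Zenklusen. Improved approximation for weighted $k$-set packing via a simple two-phase approach. arXiv:2611.20724.
\bibitem{War} S.~Warner. Randomized response: a survey technique for eliminating evasive answer bias. \emph{J. Amer. Statist. Assoc.}, 1965.
\end{thebibliography}

\appendix
\section{Rounding the Relaxation}\label{app:round}

We prove Lemma~\ref{lem:round}. Following \cite{HM}, we alternate between improving a penalized quadratic potential and committing to a small packing whose neighborhood is cheap to delete. The quadratic part is a weighted Motzkin--Straus form \cite{MS,GHPR}. We find cheap packings by one averaging argument, in place of the descent used in \cite{HM}.

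\subsection{The Potential}

Let $J=\lfloor\frac18\log_2D\rfloor\ge1$, $\gamma=1/J$, $\kappa=\frac14+35\gamma$, and $s_f=\sqrt{\nu_f}$. Note that $y_f\le1/D\le\gamma$.

Write $F=F(y)$. If $F\le0$, return $\emptyset$. If some $f$ in the support of $y$ has $\nu_f\ge4F$, return $\{f\}$. Assume from now on that neither case occurs.

The state is a vector $h\in\mathbb Z_{\ge0}^E$, and $f$ is \emph{alive} if $h_f\ge1$. Initially $h_f=1$ if $\nu_fy_f\ge\gamma F/n$, and $h_f=0$ otherwise. Let $H_j$ be the $j$th harmonic number, with $H_0=0$, and let $\psi(j)=j(H_j-1)$. Then $\psi(0)=\psi(1)=0$ and $\psi(j+1)-\psi(j)=H_j$. Define
\[
u_f=s_fy_fh_f,\qquad d_f=u(N[f]),\qquad
\Phi=2\sum_fs_fu_f-\sum_{f\sim g}u_fu_g-\gamma\sum_f\nu_fy_f\psi(h_f).
\]
Sums over $f\sim g$ run over ordered pairs and include $f=g$.

The edges that are not initially alive contribute at most $\gamma F$ to $\nu\cdot y$. Together with $s_fs_g\le(\nu_f+\nu_g)/2$, this shows that initially
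\begin{equation}\label{eq:init}
\Phi\ge(1-2\gamma)F.
\end{equation}

A \emph{unit step} changes $h_f$ by $\pm1$ for an alive $f$, and is allowed if it increases $\Phi$ by at least $\gamma\nu_fy_f$. The state is \emph{stable} if no unit step is allowed.

\begin{claim}\label{cl:stable}
In a stable state, every alive $f$ satisfies $d_f\le(1+\gamma)s_f\le2s_f$ and $h_f\le8^{J+1}$. Moreover, for any $T\subseteq E$, setting $h=0$ on $N[T]$ decreases $\Phi$ by at most
\[
c(T)=\sum_{\substack{f,g\in N[T]\\f\sim g}}u_fu_g+3\gamma\sum_{f\in N[T]}s_fu_f.
\]
\end{claim}

\begin{proof}
Increasing and decreasing $h_f$ by one change $\Phi$ by, respectively,
\[
\nu_fy_f\Big(2-\frac{2d_f}{s_f}-y_f-\gamma H_{h_f}\Big)\quad\text{and}\quad\nu_fy_f\Big(\frac{2d_f}{s_f}-2-y_f+\gamma H_{h_f-1}\Big).
\]
Stability and $y_f\le\gamma$ give, for alive $f$,
\[
2\Big(1-\frac{d_f}{s_f}\Big)\le\gamma(H_{h_f}+2)\qquad\text{and}\qquad\frac{2d_f}{s_f}+\gamma H_{h_f-1}\le2+2\gamma.
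\]
The second inequality yields $d_f\le(1+\gamma)s_f$. It also yields $\ln h_f\le H_{h_f-1}\le2J+2$, so $h_f\le8^{J+1}$.

Let $Y$ be the set of alive edges in $N[T]$. Setting $h=0$ on $Y$ decreases $\Phi$ by exactly
\[
\sum_{f,g\in Y,\ f\sim g}u_fu_g+\sum_{f\in Y}s_fu_f\Big[2\Big(1-\frac{d_f}{s_f}\Big)-\gamma(H_{h_f}-1)\Big].
\]
By the first inequality, each bracket is at most $3\gamma$.
\end{proof}

\subsection{Finding a Cheap Packing}

\begin{claim}\label{cl:cheap}
In a stable state with an alive edge, there is a nonempty packing $T$ of at most $k$ alive edges with $c(T)\le\kappa\,\nu(T)$.
\end{claim}

\begin{proof}
All sums and neighborhoods in this proof are restricted to alive edges. Put
\[
\sigma_a=\sum_{f\in N[a]}s_fu_f,\qquad W=\sum_{a\sim e}u_au_e\nu_e=\sum_eu_ed_e\nu_e>0.
\]
We use three estimates:
\begin{equation}\label{eq:est}
\sum_as_au_a\sigma_a\le W,\qquad\sum_a\frac{u_a\sigma_a^2}{s_a}\le2W,\qquad\sum_{a\sim e}u_au_e\sigma_e\le2W.
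\end{equation}
The first follows from $s_as_f\le(\nu_a+\nu_f)/2$. For the second, Cauchy--Schwarz gives $\sigma_a^2\le d_a\sum_{f\in N[a]}u_f\nu_f$, and $d_a\le2s_a$. The third sum equals $\sum_eu_ed_e\sigma_e$, so it is at most twice the first.

\medskip\noindent\emph{A measure on packings.} We define a finite measure $\mu$ on pairs $(a,T)$, where $T\subseteq N[a]$ is a packing. Call $e\in N[a]$ \emph{heavy for $a$} if $s_e>Js_a$, and \emph{light} otherwise. For each $a$:
\begin{itemize}
\item For each heavy $e$, put mass $u_au_e$ on $(a,\{e\})$.
\item For each $t\in\{2,4,\dots,2^J\}$, spread mass $\gamma u_as_a/t$ according to the following random $T$. Draw a packing $S\subseteq N[a]$ with $\Pr[e\in S]=Dy_e$, using the same distribution for all $t$. Keep each light $e\in S$ independently with probability $tr_e$, where $r_e=s_eh_e/(Ds_a)$.
\end{itemize}
These are valid probabilities, since $tr_e\le2^J\cdot J\cdot8^{J+1}/2^{8J}\le1$. A light $e$ lies in $T$ with probability $tu_e/s_a$, and there are $J$ values of $t$. So for every $a\sim e$, heavy or light, the pairs $(a,T)$ with $e\in T$ have total mass exactly $u_au_e$. In particular,
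\[
\int\nu(T)\,d\mu=W.
\]
It suffices to prove $\int c(T)\,d\mu\le\kappa W$, because empty packings contribute to neither integral.

The linear term of $c(T)$ is at most $3\gamma\sum_{e\in T}\sigma_e$. By \eqref{eq:est}, its integral is at most $6\gamma W$. Each pair $f\sim g$ in the quadratic term belongs to at least one of the following three classes.

\medskip\noindent\emph{Pairs with $f\in N[a]$ or $g\in N[a]$.} For any $(a,T)$, they contribute at most $2\sum_{f\in N[a]}u_fd_f\le4\sigma_a$. The heavy edges for $a$ have total $u$-mass at most $\gamma\sigma_a/s_a$. So the total $\mu$-mass with first coordinate $a$ is at most $\gamma u_as_a+\gamma u_a\sigma_a/s_a$. By \eqref{eq:est}, the integral is at most $4\gamma(W+2W)=12\gamma W$.

\medskip\noindent\emph{Pairs outside $N[a]$ with a common neighbor $e\in T$.} Here $f\in N[e]$, $g\in N[e]\cap N[f]$, and $a\in N[e]\setminus N[f]$. The last two sets partition $N[e]$, so the product of their masses is at most $d_e^2/4$. The integral is therefore at most
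\[
\sum_eu_e\sum_{f\in N[e]}u_f\cdot u(N[e]\cap N[f])\cdot u(N[e]\setminus N[f])\le\sum_eu_ed_e\,\frac{d_e^2}4\le\frac{(1+\gamma)^2}4W\le\Big(\frac14+\gamma\Big)W.
\]

\medskip\noindent\emph{Pairs with $f\sim e$ and $g\sim e'$ for distinct $e,e'\in T$.} These arise only in the second part of $\mu$. Fix $a$ and $S$, and let $\lambda_f$ be the sum of $r_e$ over the light $e\in S\cap N[f]$. For a given $t$, the pair is in this class with probability at most $\min\{1,t^2\lambda_f\lambda_g\}$.

For any $m>0$, splitting the powers of two at $1/m$ gives
\[
\sum_t\frac{\min\{1,t^2m^2\}}t\le\sum_{t\le1/m}tm^2+\sum_{t>1/m}\frac1t\le4m,
\]
and the resulting bound is trivial for $m=0$. We apply it with $m=\sqrt{\lambda_f\lambda_g}\le(\lambda_f+\lambda_g)/2$. Summed over $t$, the contribution for this $a$ and $S$ is at most
\[
\gamma u_as_a\sum_{f\sim g}2u_fu_g(\lambda_f+\lambda_g)=4\gamma u_as_a\sum_fu_fd_f\lambda_f\le8\gamma u_as_a\sum_{\text{light }e\in S}r_e\sigma_e.
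\]
Its expectation over $S$ is at most $8\gamma u_a\sum_{e\in N[a]}u_e\sigma_e$. By \eqref{eq:est}, the sum over $a$ is at most $16\gamma W$.

\medskip
Adding the four bounds gives $\int c(T)\,d\mu\le(\frac14+35\gamma)W=\kappa W$.
\end{proof}

\subsection{Guarantee and Polynomial Runtime}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Start with $R=\emptyset$ and repeat the following while some edge is alive. If a unit step is allowed, take it. Otherwise find a packing $T$ as in Claim~\ref{cl:cheap} by enumeration, add it to $R$, and set $h=0$ on $N[T]$. Dead edges are never revived, so $R$ is a packing in the support of $y$.

By Claims~\ref{cl:stable} and~\ref{cl:cheap}, the quantity $\Theta=\Phi+\kappa\,\nu(R)$ never decreases. At the end $\Phi=0$, so \eqref{eq:init} gives
\[
\nu(R)\ge\frac{1-2\gamma}{\frac14+35\gamma}\,F=\Big(4-O\Big(\frac1{\log D}\Big)\Big)F.
\]

There are at most $n$ commitments, each found among $n^{O(k)}$ candidates. To count unit steps, note that
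\[
\Phi\le\sum_{f\text{ alive}}(2s_fu_f-u_f^2)\le\sum_{f\text{ alive}}\nu_f\le4nF
\]
and that $\nu(R)\le4nF$. Thus $\Theta$ stays between $-F$ and $O(nF)$. Each unit step raises it by at least $\gamma^2F/n$, so there are $O(n^2J^2)$ unit steps. All numbers involved are rationals of polynomial length.
\end{proof}

\end{document}
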